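# A Short Proof that ECED is Near-optimal with Correlated and Noisy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Bayesian active learning with binary tests and persistent noise. Chen, Hassani and Krause showed that their greedy policy ECED competes, up to four logarithmic factors, with an optimal policy whose error is smaller by a polylogarithmic factor. We give a short, elementary proof of a stronger statement: two logarithmic factors suffice, and the optimal policy need only be more accurate by a factor of 8. The proof raises the posterior to a power slightly below one and tracks the square root of the resulting edge weight. It uses neither entropy nor adaptive submodularity.

## 1 Introduction

In diagnosis and experimental design, a learner pays for tests one at a time until it can make a reliable decision. The tests usually report on a hidden cause, and many causes call for the same decision. A good policy should therefore concentrate on separating causes whose decisions differ.

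For noise-free tests, Golovin, Krause and Ray (2010) achieved this with the EC² algorithm. It joins two causes by an edge when their decisions differ, and greedily cuts edges. Chen, Hassani and Krause (2016), henceforth CHK, extended it to noisy tests that cannot be usefully repeated. Their algorithm, Equivalence Class Edge Discounting (ECED), is simple, but its analysis is long. The analysis combines two entropy-like terms, bounds their one-step change through nested case distinctions, and then invokes Fano's inequality and the adaptive submodularity of EC². We know of no other proof of their theorem.

**Our Contribution.** We prove the main theorem of CHK, with better parameters (§3), by tying everything to one quantity: the weight of the edges that touch the less probable side of a test. Three short arguments (§4) show that:

- ECED approximately maximizes this quantity.
- An auxiliary function decreases in proportion to it.
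- Some test makes it large, unless the current error is already comparable to that of the optimal policy.

Appendix A contains the whole proof and relies on no earlier result about active learning. CHK print one formula for the offset term of ECED and use another in their proof. We analyze the one in their proof, and Appendix B treats the printed one.

## 2 Preliminaries and Problem Statement

**The Basic Model.** A root-cause $\Theta$ takes one of $n$ values according to a known prior. It determines the target $Y=r(\Theta)$. Each test $e$ in a finite set $\mathcal V$ has unit cost and outcome
$$X_e=g_e(\Theta)\oplus \Xi_e .$$
The *clean outcome* $g_e(\theta)\in\{0,1\}$ is a known function. The flips $\Xi_e\sim\mathrm{Bernoulli}(\epsilon_e)$, with $\epsilon_e<1/2$, are independent of each other and of $\Theta$. This is the setting of CHK's theorem. Put
$$d_e=1-2\epsilon_e,\qquad c_\varepsilon=\min_{e\in\mathcal V} d_e^2 .$$
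Noise is persistent: repeating a test returns the same outcome.

**Problem Statement.** A *history* $\psi$ lists the tests performed and their outcomes. A test that does not occur in $\psi$ is *fresh*. We write $p_\theta=\mathbb P[\Theta=\theta\mid\psi]$ for the posterior and
$$p_{\rm err}(\psi)=1-\max_y\mathbb P[Y=y\mid\psi]$$
for the error of the MAP prediction.

A policy maps each history to a next test or stops. Its cost is the largest number of tests it can perform, and its error is the expectation of $p_{\rm err}$ at its final history. $\mathsf{OPT}(\delta)$ denotes a cheapest policy with error below $\delta$. If there is none, its cost is infinite and bounds in terms of it are vacuous.

### 2.1 The Equivalence Class Graph

Let $E$ be the set of unordered pairs $\{\theta,\theta'\}$ with $r(\theta)\ne r(\theta')$. For a nonnegative vector $z$ indexed by root-causes, let $z(y)=\sum_{r(\theta)=y}z_\theta$ and
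$$W(z)=\sum_{\{\theta,\theta'\}\in E}z_\theta z_{\theta'}=\frac12\Big[\Big(\sum_\theta z_\theta\Big)^2-\sum_y z(y)^2\Big].\tag{2.1}$$
At a history $\psi$, the *weight* of an edge is $p_\theta p_{\theta'}$, so the total weight is $W(p)$.

A test $e$ splits the root-causes into $g_e^{-1}(0)$ and $g_e^{-1}(1)$. Fix one of these sets with posterior mass at most $1/2$ and call it the *minority side* $M_e$. The other is the *majority side*. Define
$$C_e=\text{total weight of the edges with at least one endpoint in }M_e .$$
Both $M_e$ and $C_e$ depend on $\psi$.

## 3 The ECED Algorithm

Let $\rho_e=\epsilon_e/(1-\epsilon_e)$. When scoring an outcome $x$ of test $e$, ECED discounts $\theta$ by the factor $\lambda_{\theta,x}$, which is $1$ if $x=g_e(\theta)$ and $\rho_e$ otherwise. The gain of the test is
$$\Delta_e=\sum_{\{\theta,\theta'\}\in E}p_\theta p_{\theta'}\Big(\mathbb E\big[1-\lambda_{\theta,X_e}\lambda_{\theta',X_e}\,\big|\,\psi\big]-\epsilon_e(1-\rho_e^2)\Big).\tag{3.1}$$
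The subtracted offset makes the gain vanish when $g_e$ is constant. This is the gain that CHK analyze in their Appendix B.3.6, up to a factor common to all tests.

At each step, ECED performs a fresh test of largest gain, breaking ties by any fixed rule, and updates the posterior by Bayes' rule. If no fresh test remains, the history stays unchanged.

**Theorem 1.** *Let $\delta\in(0,1)$ and $k=\operatorname{cost}(\mathsf{OPT}(\delta/8))$. After*
$$T=\Big\lceil\frac{512\,k}{c_\varepsilon}\,\log_2\frac{4n^2}{\delta}\,\ln\frac8\delta\Big\rceil$$
*or more steps, ECED has expected error probability less than $\delta$.*

Theorem 1 of CHK gives the same conclusion after
$$O\Big(\frac{k'}{c_\varepsilon}\Big(\log\frac{k'n}{\delta}\,\log\frac n\delta\Big)^2\Big)$$
steps. There $k'=\operatorname{cost}(\mathsf{OPT}(\delta_{\sf opt}))$, and $\delta_{\sf opt}$ is a small constant times $\delta/(\log n\,\log(1/\delta))^2$. As usual, these logarithms are read as at least 1; otherwise $\delta_{\sf opt}$ would exceed 1 for $\delta$ near 1. Since $\delta_{\sf opt}\le\delta/8$, we have $k\le k'$, and their theorem follows.

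Like CHK's proof, ours concerns a fixed budget of steps. Exiting as soon as $p_{\rm err}(\psi)\le\delta'$ adds at most $\delta'$ to the expected error.

## 4 Theoretical Analysis

**A Fractional-power Auxiliary Function.** Each posterior probability is a martingale, so its expectation records no progress. A power slightly below one has nearly the same size, but it decreases in expectation. We therefore set
$$\eta=\frac1{\log_2(4n^2/\delta)}\le\frac12,\qquad \Phi(\psi)=\sqrt{W(p^{1-\eta})},$$
where the power is taken coordinatewise. This function bounds the error, and its square is comparable to $W(p)$ in the range that matters.

**Lemma 2.** *We have $p_{\rm err}(\psi)\le 2W(p)\le\min\{1,2\Phi(\psi)\}$. If $W(p)\ge\delta/8$, then $\Phi(\psi)^2\le2W(p)$.*

**Bounding the One-step Gain.** The reason for the square root is that $\sqrt W$ is concave. Jensen's inequality then lets us treat one root-cause at a time, and the correlation between the endpoints of an edge never has to be computed.

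**Lemma 3.** *If $\psi'$ is obtained from $\psi$ by performing a fresh test $e$, then*
$$\mathbb E[\Phi(\psi')\mid\psi]\le\sqrt{\Phi(\psi)^2-\tfrac14\eta\, d_e^2C_e}\,.$$

Up to constants, $d_e^2C_e$ is what ECED maximizes.

**Lemma 4.** *Every fresh test satisfies $\frac12d_e^2C_e\le\Delta_e\le8d_e^2C_e$. Hence the test $e^*$ chosen by ECED satisfies*
$$d_{e^*}^2C_{e^*}\ge\frac{c_\varepsilon}{16}\max_{e\text{ fresh}}C_e .\tag{4.1}$$

Inequality (4.1) is the only property of the selection rule that we use.

**Comparing with the Optimal Policy.** Let $\hat Y$ be the prediction that $\mathsf{OPT}(\delta/8)$ makes when run from scratch on the same outcomes $(X_e)_{e\in\mathcal V}$ that ECED faces. Put
$$b(\psi)=\mathbb P[\hat Y\ne Y\mid\psi].$$

**Lemma 5.** *At every history, $W(p)\le b(\psi)+k\max_{e\text{ fresh}}C_e$, where an empty maximum is $0$.*

Together, the lemmas show that $\Phi$ contracts geometrically as long as $W(p)>2b(\psi)+\delta/8$. When this condition first fails, the error is at most $4b(\psi)+\delta/4$, and $b$ has mean less than $\delta/8$. Appendix A gives the details.

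## 5 Related Work

**Edge-based objectives.** The graph of §2.1 is due to Golovin, Krause and Ray (2010), whose analysis rests on adaptive submodularity (Golovin and Krause, 2011). The closest work is CHK. From it we take the plan of tracking an auxiliary function, the bound $p_{\rm err}\le 2W$, the identity (A.2), and the device of revealing the noise when comparing with the optimal policy. We reprove each fact that we use. The quantity $2W$ is also an average diameter in the sense of Tosh and Dasgupta (2017). Tosh and Hsu (2020) control it under noise for a different algorithm, in terms of a splitting index.

**Persistent and repeatable noise.** Chen, Hassani, Karbasi and Krause (2015) analyze greedy information maximization under persistent noise. Jia, Navidi, Nagarajan and Ravi (2024) study decision trees with persistently random test outcomes. Gan, Jia and Li (2021) give approximation algorithms for repeatable tests. These results concern other policies and objectives.

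**Origins of the tools.** Feeding majority answers to an optimal policy, as in Lemma 5, is a standard argument in query learning. See Hegedüs (1995), and Price and Zhou (2023) for a noisy version. Kearns and Mansour (1999) used the square root of the Gini index to measure progress in decision tree learning. Fractional moments of likelihood ratios are classical in hypothesis testing (Chernoff, 1952). The concavity of $\sqrt W$ is the reverse triangle inequality for a Lorentzian form. What we add is the function $\Phi$, which combines these last three ideas, and the stopping argument that goes with it.

## 6 Conclusion

The near-optimality of ECED follows from a concavity argument and a covering argument, joined by the edge weight at the minority side of a test. This route saves two logarithmic factors and allows a benchmark of error $\delta/8$. It applies equally to any selection rule that satisfies (4.1).

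## References

- Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.
- Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334, 2016. Later versions: *AISTATS*, 2017, and *Electron. J. Statist.* 11(2):4969–5017, 2017. Our numbering and comments refer to the arXiv text.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.
- K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.
- D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42:427–486, 2011.
- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NIPS*, 2010.
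- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- S. Jia, F. Navidi, V. Nagarajan and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357, 2024.
- M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.* 58, 1999.
- E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. arXiv:2310.18786, 2023.
- C. Tosh and S. Dasgupta. Diameter-based active learning. *ICML*, 2017.
- C. Tosh and D. Hsu. Diameter-based interactive structure discovery. *AISTATS*, 2020.

## Appendix A: The Proofs

We consider only histories of positive probability. Whether a history $\psi$ occurs depends only on $\Theta$ and on the flips of the tests in $\psi$. So, given $\psi$, the flips of the fresh tests keep their original law and are independent of $\Theta$.

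### A.1 Proof of Lemma 2: Relating $\Phi$ to the Error

By (2.1), $2W(p)=1-\sum_yp(y)^2$, which lies between $1-\max_yp(y)$ and $1$. Since $p\le p^{1-\eta}$ coordinatewise, $W(p)\le\sqrt{W(p)}\le\Phi(\psi)$.

If $W(p)\ge\delta/8$, then Hölder's inequality and $|E|\le n^2/2$ give
$$\Phi(\psi)^2=\sum_{\{\theta,\theta'\}\in E}(p_\theta p_{\theta'})^{1-\eta}\le|E|^\eta\,W(p)^{1-\eta}\le\Big(\frac{4n^2}\delta\Big)^{\eta}W(p)=2W(p).\qquad\square$$

### A.2 Proof of Lemma 3: The Decrease of $\Phi$

All expectations here are conditional on $\psi$. Let $p'$ be the posterior at $\psi'$, and put $z=p^{1-\eta}$ and $z'=(p')^{1-\eta}$.

*One root-cause.* Fix $\theta$ with $p_\theta>0$; the other coordinates stay zero. Let $s=\mathbb P[X_e=1\mid\theta]$ and $q=\mathbb P[X_e=1\mid\psi]$. The ratio $L=p'_\theta/p_\theta$ equals $s/q$ with probability $q$, and $(1-s)/(1-q)$ with probability $1-q$. So $\mathbb EL=1$, and by Cauchy–Schwarz,
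$$\mathbb E\sqrt L=\sqrt{sq}+\sqrt{(1-q)(1-s)}\le\sqrt{(s+1-q)(q+1-s)}\le1-\tfrac12(s-q)^2 .$$
Weighted AM–GM gives $L^{1-\eta}\le(1-2\eta)L+2\eta\sqrt L$. Therefore
$$\mathbb Ez'_\theta\le\big(1-\eta(s-q)^2\big)z_\theta .\tag{A.1}$$

*All edges.* The difference $|s-q|$ is $d_e$ times the posterior mass of the side that does not contain $\theta$. For $\theta\in M_e$ it is thus at least $d_e/2$. By (A.1), passing from $z$ to $\mathbb Ez'$ increases no coordinate, and multiplies those in $M_e$ by at most $1-\eta d_e^2/4$. As $z\ge p$, the edges touching $M_e$ contribute at least $C_e$ to $W(z)$. Hence
$$W(\mathbb Ez')\le W(z)-\tfrac14\eta\, d_e^2C_e .$$

*Concavity.* By (2.1), for a vector $v\ge0$ and a number $h\ge0$,
$$h\le\sqrt{W(v)}\iff\Big(2h^2+\sum_yv(y)^2\Big)^{1/2}\le\sum_\theta v_\theta .$$
The second condition bounds a Euclidean norm of a linear image of $(v,h)$ by a linear function, so it defines a convex set. Thus $\sqrt W$ is concave on nonnegative vectors. Jensen's inequality gives $\mathbb E\sqrt{W(z')}\le\sqrt{W(\mathbb Ez')}$, and the lemma follows. $\square$

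### A.3 Proof of Lemma 4: Relating $\Delta_e$ to $C_e$

Drop the subscript $e$. Let $\alpha\ge1/2$ and $\beta=1-\alpha$ be the masses of the majority and minority sides. Let $A$, $B$ and $S$ be the weights of the edges inside the majority side, inside the minority side, and between the sides. Then $C=B+S$.

The outcome disagrees with the majority's clean outcome with probability $\epsilon+d\beta$, and with the minority's with probability $\epsilon+d\alpha$. Note that $d(1+\rho)=1-\rho$ and $\epsilon(1+\rho)=\rho$. The coefficient of an edge's weight in (3.1) is therefore:

- inside the majority side, $d\beta(1-\rho^2)=\beta(1-\rho)^2$;
- inside the minority side, $d\alpha(1-\rho^2)=\alpha(1-\rho)^2$;
- between the sides, $1-\rho-\epsilon(1-\rho^2)=(1-\rho)^2$.

Summing over the edges,
$$\Delta=(1-\rho)^2(\beta A+\alpha B+S).\tag{A.2}$$

Draw $\theta_1,\theta_2,\theta_3$ independently from $p$. Let $G$ be the event that $\theta_1,\theta_2\notin M$ and $\theta_3\in M$. If $r(\theta_1)\ne r(\theta_2)$, then one of these two values differs from $r(\theta_3)$. By symmetry,
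$$2\beta A=\mathbb P[G,\ r(\theta_1)\ne r(\theta_2)]\le2\,\mathbb P[G,\ r(\theta_1)\ne r(\theta_3)]=2\alpha S.\tag{A.3}$$
It follows that $C/2\le\beta A+\alpha B+S\le2C$. Since $d\le1-\rho\le2d$, the bounds on $\Delta$ follow from (A.2).

Finally, every fresh $e$ satisfies $8d_{e^*}^2C_{e^*}\ge\Delta_{e^*}\ge\Delta_e\ge c_\varepsilon C_e/2$, which is (4.1). $\square$

### A.4 Proof of Lemma 5: The Majority Path

Condition on $\psi$ and on the values $\xi$ of the flips of all fresh tests. The law of $\Theta$ is still $p$. Simulate the optimal policy with the following answers:

- a test in $\psi$ receives its recorded outcome;
- a fresh test $e$ receives the clean outcome of its majority side, flipped by $\xi_e$.

This run asks a set $F$ of at most $k$ fresh tests and ends with a prediction $y^*$.

Let $U=\bigcup_{e\in F}M_e$. Whenever $\Theta\notin U$, the true run of the optimal policy coincides with the simulated one, so $\hat Y=y^*$. The set $Z=\{\theta\notin U:r(\theta)\ne y^*\}$ therefore has mass
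$$p(Z)\le\mathbb P[\hat Y\ne Y\mid\psi,\xi].$$

Every edge touches $U$ or $Z$, because its endpoints cannot both have target $y^*$. The edges touching $U$ weigh at most $\sum_{e\in F}C_e$, and those touching $Z$ weigh at most $p(Z)$. Hence
$$W(p)\le\mathbb P[\hat Y\ne Y\mid\psi,\xi]+k\max_{e\text{ fresh}}C_e .$$
Averaging over $\xi$ proves the lemma. $\square$

### A.5 Proof of Theorem 1: Near-optimality of ECED

Further observations never increase the expected MAP error, since a predictor may ignore them. This settles the case $k=0$. For $k\ge1$, it suffices to find a stopping time $\tau\le T$ with $\mathbb E\,p_{\rm err}(\psi_\tau)<\delta$, where $\psi_t$ is the history of ECED after $t$ steps.

Call a history *open* if $W(p)>2b(\psi)+\delta/8$. At an open history, Lemmas 5 and 2 give
$$\max_{e\text{ fresh}}C_e\ge\frac{W(p)}{2k}\ge\frac{\Phi(\psi)^2}{4k}>0 .$$
In particular a fresh test exists. By (4.1), the chosen test has $d_{e^*}^2C_{e^*}\ge c_\varepsilon\Phi(\psi)^2/(64k)$. Lemma 3 now yields
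$$\mathbb E[\Phi(\psi')\mid\psi]\le\sqrt{1-2\kappa}\;\Phi(\psi)\le\exp(-\kappa)\,\Phi(\psi),\qquad\kappa=\frac{\eta\,c_\varepsilon}{512\,k}.$$

Let $I_t$ be the indicator that $\psi_0,\dots,\psi_t$ are all open. Since $I_{t+1}\le I_t$,
$$\mathbb E[I_{t+1}\Phi(\psi_{t+1})]\le\exp(-\kappa)\,\mathbb E[I_t\Phi(\psi_t)].$$
Lemma 2 gives $I_0\Phi(\psi_0)\le1$, so $\mathbb E[I_T\Phi(\psi_T)]\le\exp(-\kappa T)\le\delta/8$.

Let $\tau$ be the first $t\le T$ at which $\psi_t$ is not open, and let $\tau=T$ if there is none. Either $\psi_\tau$ is not open, or $I_T=1$ and $\tau=T$. In both cases Lemma 2 gives
$$p_{\rm err}(\psi_\tau)\le4b(\psi_\tau)+\frac\delta4+2I_T\Phi(\psi_T).$$
Because $\tau$ is a bounded stopping time, the tower rule gives $\mathbb E\,b(\psi_\tau)=\mathbb P[\hat Y\ne Y]<\delta/8$. Therefore
$$\mathbb E\,p_{\rm err}(\psi_\tau)<\frac\delta2+\frac\delta4+\frac\delta4=\delta.\qquad\square$$

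## Appendix B: The Printed Offset, and an Example Where It Fails

This appendix is not needed for Theorem 1. In their §3, CHK write the offset as $1-\max_\theta\lambda_{\theta,x}^2$ inside the sum over edges. Their proof takes its expectation to be $\epsilon_e(1-\rho_e^2)$, as in (3.1). The two can differ, and the printed maximum can be read in two ways.

**Maximum over the endpoints of the edge.** In the notation of §A.3, the gain becomes $(1-\rho)S$. Exchanging the sides in (A.3) gives $\alpha B\le\beta S$, so $S\le C\le2S$. The gain thus lies between $dC/2$ and $2dC$. A maximizer $e^*$ then has $d_{e^*}C_{e^*}\ge d_eC_e/4$ for every fresh $e$, which implies (4.1). Theorem 1 holds unchanged.

**Maximum over all root-causes, equal noise rates.** If $g_e$ is constant, the printed gain is $0=\Delta_e$. Otherwise the printed offset vanishes, and the gain is $\Delta_e+\epsilon_e(1-\rho_e^2)W(p)$. With equal noise rates, the added term is nonnegative and is the same for all non-constant tests. Every maximizer of the printed gain then maximizes $\Delta_e$, and Theorem 1 again holds unchanged.

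**Maximum over all root-causes, unequal noise rates.** Here no bound in terms of $k$, $n$, $\delta$ and $c_\varepsilon$ is possible. Take equally likely root-causes $\theta_0,\dots,\theta_{17}$ with distinct targets, and two kinds of tests:

- for $i=1,\dots,17$, a noise-free test of whether $\Theta=\theta_i$;
- $N$ decoys, each testing whether $\Theta=\theta_0$ with noise rate $1/3$.

The noise-free tests determine $Y$, so $k\le17$ at every error level. Also $c_\varepsilon=1/9$.

A decoy has $\epsilon(1-\rho^2)=1/4$, so its printed gain is at least $W(p)/4$. While only decoys have been performed, $\theta_1,\dots,\theta_{17}$ have equal positive mass. The noise-free tests then have equal values of $C_e$, which sum to at most $2W(p)$. By §A.3, each has gain at most $2C_e\le4W(p)/17<W(p)/4$.

The rule therefore performs all $N$ decoys first. These do not distinguish among $\theta_1,\dots,\theta_{17}$, so the error after $N$ steps is at least $16/18$, however large $N$ is. For unequal noise rates, CHK's theorem thus cannot hold under this last reading. It holds for the offset used in their proof, which is the rule covered by Theorem 1.
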